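\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\gap}{\mathrm{gap}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cE}{\mathcal{E}}

\title{\textbf{Short Lag, Late Relapse: An Exponential Last-Iterate\\
Lower Bound for GARIP with Short-Lag References}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
GARIP stabilizes self-play in zero-sum matrix games by mixing each optimistic
multiplicative-weights step with a convex average of past iterates. Its design
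principle is to keep the lag of this reference small. We ask how good a last-iterate
guarantee that principle can deliver. Call a reference \emph{short-lag} if the age of
the iterates it averages has a uniformly bounded $p$-th moment for some $p>1$. Its
weights may vary with time and may be arbitrary continuous functions of the payoff
matrix.
\textbf{Lower bound:} fix any short-lag reference, any constant step size and any
constant anchor weight $\beta<1$. For all large $d$ there is a $d\times d$ game in which
play from the uniform start has constant exploitability at some time
$t\ge2^{\Omega(d)}$. The constant is $1/5$ for small steps. Hence no such reference
gives a rate $\mathrm{poly}(d)/t^{c}$. For exponential moving averages and periodic
snapshots, this time is unbounded already in a fixed, sufficiently large dimension.
\textbf{What can be gained:} consider time-invariant references with a finite third
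moment, at small step size and anchor weight. Such a reference has a game-independent
rate in every dimension exactly when its tail is heavier than every stretched
exponential. Power-law averages therefore improve on exponential ones, but they too are
subject to the lower bound.
\end{abstract}

\section{Introduction}

A self-play learner that keeps only its latest policy needs to know when that policy is
safe. The relevant quantity is the last time at which the policy can still be highly
exploitable.

Savc{\i}'s GARIP~\cite{garip} seeks last-iterate convergence without annealing by pulling
each step of optimistic multiplicative weights (OMWU) toward an average of past play. It
is related to magnetic mirror descent~\cite{mmd}, to the snapshots of R-NaD~\cite{rnad}
and to EMAgnet~\cite{emagnet}. Without optimism, the update is the mixing-past-posteriors
rule of Bousquet and Warmuth~\cite{bw}. Savc{\i} compares all causal convex references by
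their \emph{peak lag}, and recommends the exponential moving average (EMA) because its
constant lag minimizes the peak for a given mean. The convergence analysis there is
local, and global convergence is conjectured. This leaves open how strong a global
guarantee a well-chosen reference of small lag could have.

The closest results on guarantees that are uniform over games are these.
\begin{itemize}
\item \textbf{Polynomial guarantees exist.} Euclidean optimistic gradient has
exploitability $\mathrm{poly}(d)/\sqrt t$~\cite{coz}. OMWU with a fixed entropy
regularizer, tuned to the accuracy $\epsilon$, needs $\widetilde O(1/\epsilon)$
steps~\cite{cen}.
\item \textbf{Plain OMWU has none.} Cai et al.~\cite{forget} give $2\times2$ games with
constant exploitability at arbitrarily late times. Their theorem covers a family of
optimistic follow-the-regularized-leader methods. Later work treats the random and best
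iterates of OMWU~\cite{separation,energy,bestdim}. These lower bounds do not allow a
moving reference.
\item \textbf{The known obstacle is a failure to forget.} In~\cite{forget}, an action
that has been losing for a long time needs a comparably long time to return. A reference
can remove this obstacle: a power-law average of bounded lag keeps all probabilities
above $1/(d\cdot\mathrm{poly}(t))$.
\end{itemize}

\paragraph{What we prove.} There is a second obstacle, and forgetting does not remove it.
For every short-lag reference, GARIP can have constant exploitability at time
$2^{\Omega(d)}$ (Theorem~\ref{thm:lower}). This holds even if the weights are chosen,
continuously, with full knowledge of the game. The hard games have a pure equilibrium and
an acyclic ``beats'' relation. Like the example of~\cite{forget}, they use a slow drift to
release a suppressed action. Our addition is a \emph{cascade} of releases, each faster
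than the last, in which an action needs to be suppressed only to probability
$t^{-\Omega(1)}$.

Growing dimension is necessary for a bound of this generality. For suitable power-law
references and small parameters, we prove a game-independent rate in each fixed dimension
(Theorem~\ref{thm:upper}). So no family of fixed size, such as that of~\cite{forget}, can
defeat all short-lag references. In summary:
\begin{quote}\itshape
A better short-lag reference can bring GARIP's worst-case settling time from infinite to
finite. It cannot make that time subexponential in the number of actions.
\end{quote}

\section{GARIP with a general reference}

\paragraph{Update.} Let $A\in[-1,1]^{d\times d}$. The exploitability of a strategy pair
$z=(x,y)$ is $\gap(z)=\max_i(Ay)_i-\min_j(A^\top x)_j$. Both players start uniformly, and
$z_s=z_0$ for $s<0$. For constants $\eta>0$ and $\beta\in[0,1)$,
\begin{equation}\label{eq:garip}
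\begin{gathered}
x_{t+\frac12}\propto x_t\odot e^{\eta A(2y_t-y_{t-1})},\qquad
y_{t+\frac12}\propto y_t\odot e^{-\eta A^\top(2x_t-x_{t-1})},\\
z_{t+1}=(1-\beta)z_{t+\frac12}+\beta r_t,\qquad r_t=\sum_{s=0}^tw_{t,s}z_s,
\end{gathered}
\end{equation}
where $w_{t,s}\ge0$ and $\sum_sw_{t,s}=1$.

\paragraph{References.} A reference is \emph{short-lag} if each $w_{t,s}$ is a continuous
function of $A$ and, for some $p>1$ and $V<\infty$,
\begin{equation}\label{eq:lag}
\sum_sw_{t,s}(t-s)^p\le V\qquad\text{for all $t$, $d$ and $A$.}
\end{equation}
Bounded peak lag in the sense of~\cite{garip} is the endpoint $p=1$ of \eqref{eq:lag}.
Fixed schedules are trivially continuous in $A$. Rules that depend continuously on the
observed play and payoffs are continuous in $A$ as well. The \emph{tail} of a reference is
\[
q_n=\sup_{t,A}\sum_{s\le t-n}w_{t,s}\le Vn^{-p}.
\]
A reference is \emph{time-invariant} if $r_t=\E\,z_{t-W}$ for a fixed random integer
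$W\ge0$. Then $q_n=\Pr(W\ge n)$. The EMA is the case of geometric $W$. A periodic
snapshot is not time-invariant, but it is short-lag, with $q_n=0$ beyond its period.

\paragraph{Settling time.} We study
\[
\cT(d,\epsilon)=\sup\{t:\ \gap(z_t)\ge\epsilon\text{ for some }A\in[-1,1]^{d\times d}\}.
\]
A rate $\mathrm{poly}(d)/t^c$ with $c>0$ would make $\cT(d,\epsilon)$ polynomial in $d$ for
each $\epsilon$.

\section{Late relapse: a lower bound for every short-lag reference}

\begin{theorem}[Exponential settling time]\label{thm:lower}
Given $\beta\in[0,1)$, $p>1$ and $V$, there are $c,\eta_0>0$ with the following property.
Let $\eta>0$ and $\epsilon_0=\frac15\min\{1,\eta_0/\eta\}$. For every short-lag reference
with parameters $p,V$:
\begin{enumerate}
\item[(i)] $\cT(d,\epsilon_0)\ge2^{cd}$ for all $d\ge d_0(\beta,p,V,\eta)$.
\item[(ii)] If, for some $\vartheta>0$, $q_n\le\exp(-n^\vartheta)$ for infinitely many
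$n$, then $\cT(d,\epsilon_0)=\infty$ for all sufficiently large $d$. This covers every EMA
and every periodic snapshot.
\end{enumerate}
\end{theorem}
\noindent\emph{(Proofs for this section are in App.~\ref{app:lower}.)} Here and in that
appendix, $C$ denotes constants that depend only on $\beta,p,V$.

\paragraph{The game is a food chain.} There are single actions $1,\dots,k$, together with
$\lfloor d/2\rfloor$ copies of a \emph{keeper} $\star$. All remaining actions are copies of
a \emph{source} $0$. The matrix $B=\eta A$ is antisymmetric, and its only possibly
positive entries are
\begin{equation}\label{eq:game}
B_{j,j-1}=a_j,\qquad B_{\star,j}=\theta_ja_j\qquad(1\le j\le k),
\end{equation}
with $a_j\ge0$ and $\theta_j\in(0,1]$. By symmetry, $y_t=x_t$ and
$\gap(z_t)=2\max_i(Ax_t)_i$. We merge copies by adding their probabilities, which does not
change the recursion. With $a_0=a_{k+1}=0$,
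\begin{equation}\label{eq:payoff}
(Bx)(j)=a_j\big(x(j-1)-\theta_jx(\star)\big)-a_{j+1}x(j+1)\qquad(1\le j\le k).
\end{equation}

The intended behavior is as follows. Action $1$ consumes the source so slowly that it is
still rare at a late time $T$. Meanwhile the keeper suppresses all higher actions. Once
action $1$ is common, action $2$ starts to recover. It returns just after the source is
exhausted, and consumes action $1$. The same mass then climbs the chain at increasing
speed, until it is exposed to a payoff of constant size.

A reference that forgets limits the speed-up per level to about $\log T$. This still
allows $O(\log T/\log\log T)$ levels to span all speeds from $1/T$ to a constant.

\paragraph{The reference as a random path.} Fix a game. From each time $t+1\ge1$,
independently draw an arrow to an earlier time. With probability $1-\beta$ it is a
\emph{base arrow} to $t$. With probability $\beta w_{t,s}$ it is a \emph{reference arrow} to
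$s$. Following arrows from $t$ gives a path to $0$. Let $\cP_t$ be the set of endpoints of
the base arrows on this path, and let $u_{t,s}=\Pr(s\in\cP_t)$. Put
\[
f_s=x_{s+\frac12}-x_s,\qquad \varphi_s(i)=\log\big(x_{s+\frac12}(i)/x_s(i)\big).
\]
Conditioning on the first arrow shows, by induction, that
\begin{equation}\label{eq:path}
x_t=x_0+\sum_{s<t}u_{t,s}f_s,\qquad
x_t(i)=x_0(i)\,\E\exp\Big(\sum_{s\in\cP_t}\varphi_s(i)\Big).
\end{equation}
Random walks are an established tool for averaged iterations; see~\cite{csv}.

\begin{lemma}[Paths of a short-lag reference]\label{lem:path}
There are $\kappa,\gamma,c_1\in(0,1)$, depending only on $\beta,p,V$, such that:
\begin{enumerate}
\item[(a)] the path from $t$ visits any given $s\in[0,t]$ with probability at least
$\kappa$, and $u_{t,s}\ge\kappa$ for $s<t$;
\item[(b)] $|u_{t,s}-u_{t',s}|\le C(t-s)^{-\gamma}$ for $s<t\le t'$;
\item[(c)] $\sum_{t\ge s}|u_{t+1,s}-u_{t,s}|\le C$ for every $s$;
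\item[(d)] $\Pr(|\cP_t|<c_1T)\le Tq_n+Ce^{-c_1T/n}$ for $t\ge T$ and $n\ge1$.
\end{enumerate}
\end{lemma}

\paragraph{Mass moves along the chain.} Fix a horizon $H$. For $j\ge1$, define the
\emph{impulse} of action $j$ and the \emph{flow} into it by
\[
I_t(j)=a_j\sum_{s<t}x_s(j),\qquad
F_t(j)=a_j\sum_{s<t}u_{H,s}\,x_s(j)x_s(j-1)\le I_t(j).
\]
Set $F_t(0)=x_0(0)$ and $I_t(0)=\theta_0=0$.

\begin{lemma}[Approximate conservation]\label{lem:flow}
Suppose $\alpha=\sum_ja_j$ is below a constant depending only on $\beta,p,V$. Then there
are $\delta_t,\varepsilon_j\ge0$ with $\sum_{t<H}\delta_t+\sum_j\varepsilon_j\le C\alpha$
such that $\|\varphi_t-Bx_t\|_\infty\le\delta_t$ for $t<H$. Moreover, for $t\le H$ and
$0\le j<k$,
\begin{align*}
x_t(\star)&\ge x_0(\star)-C\alpha,\\
x_t(j)&\ge F_t(j)-F_t(j+1)-\theta_jI_t(j)-\varepsilon_j-C(a_j+a_{j+1})^{\gamma/2}.
\end{align*}
\end{lemma}

\paragraph{Timing the cascade.} If $a_{j+1}$ is too large, action $j+1$ returns before $j$
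has collected the mass. If it is too small, the keeper takes the mass first. The right
value depends on the reference, which may itself react to all the $a_j$. We therefore
choose all the rates together, by Brouwer's fixed-point theorem.

\begin{proposition}[The cascade]\label{prop:cascade}
There is $M=M(\beta,p,V)$ such that the following holds for all
$d\ge d_1(\beta,p,V,\eta)$, with $k=\lfloor d/(M^3\log d)\rfloor$. Let $\Gamma\ge\sqrt d$,
and let $T$ be an integer with $d\le T\le\Gamma^{k-1}$. Suppose that, in every game,
\begin{equation}\label{eq:depth}
\Pr(|\cP_t|<c_1T)\le\exp(-\Gamma^{4/3})\qquad\text{for all }t\ge T.
\end{equation}
Then some $A\in[-1,1]^{d\times d}$ of the form \eqref{eq:game} has
$\gap(z_t)\ge\frac15\min\{1,1/(M\eta)\}$ at a time $t\in[T,dT]$.
\end{proposition}

\section{Heavy tails: what a better reference can gain}

The tail condition in Theorem~\ref{thm:lower}(ii) is sharp for time-invariant references
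with small parameters.

\begin{theorem}[A uniform rate in each dimension]\label{thm:upper}
There is an absolute constant $c_0>0$ with the following property. Let $r_t=\E\,z_{t-W}$,
with $\eta\le c_0$ and $0<\beta\,\E(1+W)^3\le c_0$. If $q_n\ge\exp(-n^{o(1)})$, then for
each $d$ there is $c_d>0$ such that
\[
\sup_{A\in[-1,1]^{d\times d}}\gap(z_t)=O(t^{-c_d}).
\]
The implied constant depends on $d,\eta,\beta$ and the law of $W$.
\end{theorem}
\noindent\emph{(Proof in App.~\ref{app:upper}.)}

The condition $q_n\ge\exp(-n^{o(1)})$ is exactly the negation of the hypothesis of
Theorem~\ref{thm:lower}(ii). For example, take $q_n=(1+n)^{-4}$ and the EMA with the same
mean lag. Both have an asymptotically flat lag profile, so the peak-lag criterion does not
distinguish them. At small $\beta>0$ and $\eta$, the first has finite settling time for
all $d$ and $\epsilon$, and the second does not.

\begin{remark}[The cumulative mean]
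The matrix-game experiments of~\cite{garip} use $w_{t,s}=1/(t+1)$. Its lag is unbounded, so
Theorem~\ref{thm:lower} does not apply, but it is slow for a simpler reason. Let $\beta>0$
and let $h_t$ be the $t$-th harmonic number. The identity
$\frac1{t+1}\sum_{s=0}^th_s=h_{t+1}-1$ gives $\E|\cP_t|\le(1-\beta)h_t/\beta$ by induction.
For $\epsilon\le1/4$, take the game with rows $(4\epsilon,4\epsilon)$ and $(0,0)$. Then
$\varphi_s(2)\ge-4\eta\epsilon$, so \eqref{eq:path} and Jensen's inequality give
\[
\gap(z_t)=4\epsilon x_t(2)\ge2\epsilon\exp(-4\eta\epsilon h_t/\beta).
\]
Thus $\cT(2,\epsilon)\ge\exp(\Omega(\beta/(\eta\epsilon)))$ as $\epsilon\to0$.
\end{remark}

\section{Scope and limitations}

\begin{itemize}
\item \textbf{The endpoint $p=1$ is open.} We need slightly more than bounded peak lag. We
also need the weights to be continuous in the game, and the parameters
$\beta,\eta,p,V$ to be independent of $d$.
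\item \textbf{The bounds do not match.} For heavy tails, Theorem~\ref{thm:upper} gives a
finite settling time that is far larger than $2^{O(d)}$. The true growth in $d$ is open.
\item \textbf{The result is worst-case.} The hard games have exponentially small payoffs,
obtained from a fixed-point theorem. The relapse may be brief, and we have not optimized
the constants.
\item \textbf{Only the tabular update is covered.} We prove nothing about KL penalties,
parameter averaging or the deep-RL collapse rates of~\cite{garip}. A late relapse is also
compatible with the asymptotic convergence conjectured there.
\end{itemize}

\section{Conclusion}

The lag profile of a reference does not determine GARIP's worst-case behavior. At small
parameters, replacing an exponential tail by a power law gives a uniform rate in every
dimension without changing the mean lag. But every short-lag reference admits a food chain
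on which the last iterate is highly exploitable after exponentially many steps. A
polynomial guarantee requires leaving this class of references, letting the parameters
vary with time or dimension, or changing the update.

\appendix

\section{Proofs: the lower bound}\label{app:lower}

\begin{proof}[Proof of Lemma~\ref{lem:path} (paths)]
An arrow \emph{passes over} $s$ if it starts above $s$ and lands below $s$. The arrow from
$s+n$ does so only if its length exceeds $n$, which has probability at most
$q_n\le Vn^{-p}$. Call $s$ a \emph{cut} if no arrow passes over it. Every path that starts
at or above a cut visits it.

(a) Choose $n_0$ with $\sum_{n>n_0}Vn^{-p}\le\frac12$. Requiring base arrows from
$s+1,\dots,s+n_0$ shows that $s$ is a cut with probability at least
$\frac12(1-\beta)^{n_0}$. Also, $u_{t,s}$ is $1-\beta$ times the probability of visiting
$s+1$. So $\kappa=\frac12(1-\beta)^{n_0+1}$ works.

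(b) Let $\gamma=(p-1)/(p+1)$. We claim that
\begin{equation}\label{eq:cut}
\Pr(\text{a given interval of $n$ times contains no cut})\le Cn^{-\gamma}.
\end{equation}
Put $m=\lceil n^{2/(p+1)}\rceil$. The probability that an arrow longer than $m$ passes over
some point of the interval is at most
$(n+m)Vm^{-p}+\sum_{l>m}Vl^{-p}\le Cn^{-\gamma}$. Now take $\lfloor n/m\rfloor$ points $s$ of
the interval, spaced $m$ apart. The events ``no arrow from $s+1,\dots,s+m$ passes over $s$''
are independent, and each has probability at least $\kappa$. All of them fail with
probability at most $(1-\kappa)^{\lfloor n/m\rfloor}\le Cn^{-\gamma}$. This proves
\eqref{eq:cut}. If $[s+1,t]$ contains a cut, the paths from $t$ and $t'$ agree below it,
which gives (b).

(c) Let $E_n$ be the event that the paths from $t$ and $t+1$ share no point of $(t-n,t]$.
Let $\pi_n=\sup_t\Pr(E_n)$. This sequence is nonincreasing, and
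$|u_{t+1,s}-u_{t,s}|\le\pi_{t-s}$. If $E_{3n}$ holds, then $3n\le t$ and one of the
following occurs:
\begin{itemize}
\item for some $0\le l\le n$, $E_l$ holds and the arrow from $t+1-l$ is longer than $n$;
\item $E_n$ holds, and every point of $(t-3n,t-2n]$ is passed over by an arrow starting at
or below $t-n$.
\end{itemize}
Indeed, otherwise both paths would visit a common point of $(t-3n,t-2n]$. The event $E_l$
depends only on arrows starting above $t+1-l$. Write $\Pi_n=\sum_{l\le n}\pi_l\ge n\pi_n$.
Independence and \eqref{eq:cut} give
\[
\pi_{3n}\le Vn^{-p}\Pi_n+Cn^{-\gamma}\pi_n\le Cn^{-1-\gamma}\Pi_n.
\]
Hence $\Pi_l\le(1+Cl^{-1-\gamma})\Pi_{l-1}$ for $l\ge3$, and so $\sum_l\pi_l\le C$.

(d) Extend the path below $0$ by arrows of length one, each a base arrow with probability
$1-\beta$. Follow its first $N=\lfloor T/(4+4V)\rfloor$ arrows. Given the earlier arrows,
each length $X$ has mean at most $1+V$, so $\E e^{\min(X,n)/n}\le1+2(1+V)/n$. By Markov's
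inequality, the lengths total at least $T$ with probability at most $Nq_n+e^{-T/(2n)}$.
Otherwise all $N$ arrows start at positive times. The number of base arrows among the
first $N$ is binomial, and is below $(1-\beta)N/2$ with probability at most
$e^{-(1-\beta)N/8}$. This gives (d) for a small $c_1$, with $C$ absorbing the case $N=0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:flow} (conservation)]
Sums over $t$ range over $0\le t<H$. Let $b_i=\sum_l|B_{il}|$, so $\sum_ib_i\le4\alpha$.
Define
\[
S=\max_i\sum_t|f_t(i)|,\qquad U=\max_i\sum_t\sum_l|B_{il}|\,x_t(i)x_t(l).
\]
By \eqref{eq:path} and Lemma~\ref{lem:path}(c), $\sum_t|x_t(i)-x_{t-1}(i)|\le CS$ for each
$i$. So the optimistic correction $o_t=B(x_t-x_{t-1})$ satisfies
$\sum_t\|o_t\|_1\le C\alpha S$. Put $g_t=Bx_t+o_t$. Then $|g_t(i)|\le2b_i$ and
$\sum_tx_t(i)|g_t(i)|\le U+C\alpha S$. Therefore
\[
\sum_t\sum_ix_t(i)g_t(i)^2\le C\alpha(U+S).
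\]

We have $\varphi_t(i)=g_t(i)-\zeta_t$, where $\zeta_t=\log\sum_ix_t(i)e^{g_t(i)}$. For small
$\alpha$, all these quantities lie in $[-1,1]$. Antisymmetry gives
$\langle x_t,g_t\rangle=\langle x_t,o_t\rangle$, so
\[
|\zeta_t|\le\|o_t\|_1+\sum_ix_t(i)g_t(i)^2.
\]
Let $\delta_t=\|o_t\|_1+|\zeta_t|$, which bounds $\|\varphi_t-Bx_t\|_\infty$. Let
$e_t=f_t-x_t\odot Bx_t$. Since $f_t(i)=x_t(i)(e^{\varphi_t(i)}-1)$, we have
$|e_t(i)|\le x_t(i)(\delta_t+2g_t(i)^2+2\zeta_t^2)$. Hence
\[
\cE:=\sum_t(\delta_t+\|e_t\|_1)\le C\alpha(U+S),\qquad S\le U+\cE.
\]

To bound $U$ we use acyclicity. Start from
\[
x_H=x_0+\sum_tu_{H,t}(x_t\odot Bx_t+e_t).
\]
No flow enters the set $\{0,\dots,j-1\}$, so summing these coordinates gives
$F_H(j)\le1+\cE$. No flow leaves $\star$, so that coordinate gives
$\sum_t\sum_ju_{H,t}\theta_ja_jx_t(j)x_t(\star)\le1+\cE$. As $u_{H,t}\ge\kappa$, we get
$U\le3(1+\cE)/\kappa$. Thus $\cE\le C\alpha(1+\cE)$. For small $\alpha$, this yields
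$\cE\le C\alpha$ and $U\le C$.

The bound on $x_t(\star)$ follows from $(Bx)(\star)\ge0$. For $x_t(j)$, put
$\varepsilon_j=\sum_t|e_t(j)|$, so that
\[
x_t(j)\ge x_0(j)+\sum_{s<t}u_{t,s}\,x_s(j)(Bx_s)(j)-\varepsilon_j.
\]
Replace $u_{t,s}$ by $u_{H,s}$. This costs nothing if $b_j=0$. Otherwise, the terms with
$t-s\le b_j^{-1/2}$ change by at most $b_j^{1/2}$ in total. By Lemma~\ref{lem:path}(b), the
others change by at most $CUb_j^{\gamma/2}$. Now use $b_j\le2a_j+a_{j+1}$,
\eqref{eq:payoff} and $(Bx)(0)=-a_1x(1)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:cascade} (the cascade)]
We first fix a large $K$ depending only on $\kappa$, then a large $M$, and finally take $d$
large. Constants $C$ do not depend on $K$, $M$ or $d$. For $j\ge1$, set
\[
\theta_j=\frac{2^{-j}}{M^2}+\frac Md,\qquad m_j=M\log(j+1),
\]
and let
\[
\iota=\frac\kappa{300},\qquad \bar a=\min\{\eta,1/M\},\qquad
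a_1=\frac{\log d}{2T},\qquad H=dT.
\]
Then $\theta_j/2\le\theta_{j+1}\le\theta_j$. The choice of $k$ gives
$\sum_{j\le k}\theta_jm_j\le C/M$. For large $d$, both $x_0(0)$ and $x_0(\star)$ are at least
$0.499$, and $a_1\le\bar a/2$.

\medskip\noindent\emph{Step 1: choice of the rates.}
Let $\chi(v)=\min\{1,\max\{0,1-v\}\}$. For $\xi\in[0,1]^{k-1}$, define recursively
\[
a_{j+1}=\chi\Big(\frac{2(a_1+\dots+a_j)}{\bar a}-1\Big)
\Big((1-\xi_j)\min\{\Gamma a_j,\bar a\}+\xi_j\bar a\Big).
\]
Every $a_j$ is at most $\bar a$, so $A=B/\eta$ has entries in $[-1,1]$. Once a partial sum
reaches $\bar a$, all later rates vanish. Hence $\alpha\le2/M$. Lemma~\ref{lem:flow} thus
applies, with $\sum_t\delta_t\le\frac14$ and $x_t(\star)\ge0.495$.

The functions
\[
Y_j(\xi)=a_{j+1}\sum_{t<H}x_t(j+1)\,\chi\big(I_t(j)-m_j\big)\qquad(1\le j<k)
\]
are continuous, because the weights are continuous in $A$. Apply Brouwer's theorem to the
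map that sends each $\xi_j$ to $\xi_j+\iota-Y_j(\xi)$, clipped to $[0,1]$. Fix a fixed point
$\xi$. For each $j$,
\begin{equation}\label{eq:brouwer}
Y_j>\iota\ \Rightarrow\ \xi_j=0,\qquad Y_j<\iota\ \Rightarrow\ \xi_j=1.
\end{equation}
Let $n$ be the first index with $a_1+\dots+a_n>\bar a/2$. It exists because
$\Gamma^{k-1}a_1\ge1$, and $2\le n\le k$. Write $G_j=a_{j+1}/a_j$. By construction,
$G_j\ge\Gamma$ for $j\le n-2$, and $G_{n-1}\ge2$. Consequently $a_n\ge\bar a/4$.

\medskip\noindent\emph{Step 2: suppression.}
Fix $1\le j<n$. Put $\sigma=\theta_{j+1}a_{j+1}/4$ and
$\psi_s=a_{j+1}(x_s(j)-\theta_{j+1}/8)_+$. Since $x_s(\star)\ge3/8$, \eqref{eq:payoff} gives
$\varphi_s(j+1)\le-\sigma+\psi_s+\delta_s$. By \eqref{eq:path}, for $t\le H$,
\begin{equation}\label{eq:hidden}
x_t(j+1)\le\frac2d\,\exp\Big(\sum_{s<t}\psi_s\Big)\,\E e^{-\sigma|\cP_t|}.
\end{equation}
Call $j$ \emph{awake} at time $s$ if $x_s(j)>\theta_{j+1}/8$. For $t\le T$ we have
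$x_t(1)\le\frac2de^{a_1T}=2d^{-1/2}\le\theta_2/8$. Induction on $j$ using \eqref{eq:hidden}
and $2/d\le\theta_i/8$ now shows that none of $1,\dots,n-1$ is awake up to time $T$.

We claim that, for $t\le H$ and $J=G_j(m_j+2)$,
\begin{equation}\label{eq:seed}
\begin{gathered}
\text{if $I_t(j)\le m_j+2$ and $I_t(j+1)\ge\iota$, then at some $s<t$}\\
\text{action $j$ is awake and $x_s(j+1)\ge2/(dJ)$.}
\end{gathered}
\end{equation}
Indeed, $f_s(j+1)\le x_s(j+1)(-\sigma/2+2\psi_s+2\delta_s)$. Let
$P=\sum_{s<t}\psi_sx_s(j+1)$ and $X=\max_{s\le t}x_s(j+1)$. For every $t'\le t$,
\eqref{eq:path} gives
\[
x_{t'}(j+1)+\frac{\kappa\sigma}2\sum_{s<t'}x_s(j+1)\le\frac1d+2P+\frac X2.
\]
So $X\le2/d+4P$, and then $I_t(j+1)\le8(2/d+4P)/(\kappa\theta_{j+1})$. If $P\le2/d$, this is
at most $80/(\kappa M)<\iota$. Hence $P>2/d$. Since $\sum_{s<t}\psi_s\le G_jI_t(j)\le J$,
claim \eqref{eq:seed} follows.

\medskip\noindent\emph{Step 3: no action returns too early.}
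We show that $Y_j\le\iota$ for $j<n$. Suppose not. Then $\xi_j=0$ by \eqref{eq:brouwer}, so
$G_j\le\Gamma$. Let $t$ be the first time with $I_t(j)\ge m_j+1$, or $H$ if that is earlier.
Then $I_t(j)\le m_j+2$ and $I_t(j+1)\ge Y_j>\iota$. So \eqref{eq:seed} supplies a time $s$,
which must exceed $T$.

For large $d$, uniformly in $j<n$,
\[
\theta_{j+1}a_jT\ge\frac{(\Gamma/2)^{j-1}\log d}{8M^2}\ge\frac{8(m_j+2)}{c_1},
\qquad \Gamma^{1/3}\ge2(m_j+2).
\]
Thus $c_1\sigma T\ge2J$ and $\Gamma^{4/3}\ge2J$. By \eqref{eq:depth},
$\E e^{-\sigma|\cP_s|}\le2e^{-2J}$. Then \eqref{eq:hidden} gives
$x_s(j+1)\le4e^{-J}/d<2/(dJ)$, a contradiction.

For $j\le n-2$ we have $a_{j+1}\le\bar a/2$, so $\xi_j\ne1$. Hence $Y_j=\iota$ for these $j$.

\medskip\noindent\emph{Step 4: the stages.}
Put $\tau_0=0$. For $1\le j<n$, let $\tau_j$ be the first time $t$ at which
\[
I_t(j+1)\ge\iota,\quad\text{or}\quad I_t(j)\ge m_j+1,\quad\text{or}\quad t=H.
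\]
Impulses grow by at most $1/M\le\iota$ per step. So $I_{\tau_j}(j)\le m_j+2$ and
$I_{\tau_j}(j+1)\le2\iota$. If $\tau_j<H$, then also
\begin{equation}\label{eq:timing}
I_{\tau_j}(j)\ge m_j,\qquad\text{and}\qquad I_{\tau_j}(j+1)\ge\iota\ \text{ when }j\le n-2.
\end{equation}
Failure of the first inequality would give $Y_j\ge I_{\tau_j+1}(j+1)>\iota$. Failure of the
second would give $Y_j\le I_{\tau_j}(j+1)<\iota$. Both contradict Step~3.

With $m_0=0$, define for $0\le j<n$
\begin{gather*}
\lambda_j=\theta_j(m_j+K+3)+\varepsilon_j+C(a_j+a_{j+1})^{\gamma/2},\\
\mu_0=0.499,\qquad \mu_j=\mu_{j-1}-\lambda_{j-1}-e^{-\kappa(m_j-1)}\quad(j\ge1),
\end{gather*}
where $C$ is the constant of Lemma~\ref{lem:flow}. The rates $a_1,\dots,a_n$ at least double
at each level and are at most $1/M$. So $\sum_{j<n}\lambda_j\le CKM^{-\gamma/2}$. Also
$\sum_{j\ge1}e^{-\kappa(m_j-1)}\to0$ as $M\to\infty$. For large $M$ we therefore have
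$\mu_j-\lambda_j\ge0.495$ for all $j<n$.

Let $N_1=KT$, and $N_j=K/a_{j-1}$ for $j\ge2$. We prove by induction on $j=1,\dots,n-1$:
\begin{enumerate}
\item[(A)] $0<\tau_j-\tau_{j-1}<N_j$;
\item[(B)] $F_{\tau_j}(j)\ge\mu_j$;
\item[(C)] if $j$ is awake at $s<\tau_j$, then $\theta_{j+1}a_j(\tau_j-s)\le C_\kappa$, where
$C_\kappa$ depends only on $\kappa$.
\end{enumerate}
Note that (B) holds for $j=0$. Since $\sum_{j<n}N_j\le KT+2K/a_1<H$, statement (A) for all
indices up to $j$ implies $\tau_j<H$.

\medskip\noindent\emph{Step 5: the induction.}
First, $\tau_j>\tau_{j-1}$. This is clear if $\tau_j=H$. Otherwise it follows from
$I_{\tau_j}(j)\ge m_j>2\iota\ge I_{\tau_{j-1}}(j)$.

Let $t^*=\min\{\tau_j,\tau_{j-1}+\lceil N_j\rceil\}$. For $t\in[\tau_{j-1},t^*]$ we have
$I_t(j-1)\le m_{j-1}+K+3$. Lemma~\ref{lem:flow} and (B) for $j-1$ then give
\begin{equation}\label{eq:mass}
x_t(j-1)\ge v_t:=\mu_{j-1}-\lambda_{j-1}-F_t(j),\qquad
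x_t(j)\ge F_t(j)-2\iota-\lambda_j.
\end{equation}
Adding these shows that $x_t(j-1)+x_t(j)\ge0.488$.

Put $\omega_t=a_jx_t(j)+a_{j+1}x_t(j+1)+\delta_t$, so that
$\sum_{t<t^*}\omega_t\le m_j+3$. By \eqref{eq:payoff},
\[
\varphi_t(j)\ge-\theta_ja_j-\omega_t\quad(t<t^*),\qquad
\varphi_t(j)\ge a_j/3-\omega_t\quad(\tau_{j-1}\le t<t^*).
\]
Take any $s\le t^*$ and let $s'=\max\{s,\tau_{j-1}\}$. In \eqref{eq:path}, keep only the
paths from $t^*$ that visit both $s'$ and $s$. They have probability at least $\kappa^2$.
Conditioned on this event, the expected number of base arrows between $t^*$ and $s'$ is at
least
\[
\sum_{t=s'}^{t^*-1}u_{t^*,t}\Pr(\text{the path from $t$ visits $s'$})\ge\kappa^2(t^*-s').
\]
The Markov property and Jensen's inequality now yield
\[
1\ge x_{t^*}(j)\ge\kappa^2x_s(j)
\exp\big(-m_j-3-\theta_ja_j(s'-s)+\tfrac13\kappa^2a_j(t^*-s')\big).
\]
So, with $C$ depending only on $\kappa$,
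\begin{equation}\label{eq:growth}
a_j(t^*-s')\le C\Big(\log\frac1{x_s(j)}+m_j+\theta_ja_j(s'-s)\Big).
\end{equation}

\emph{Proof of (A).} For $j=1$, take $s=0$. Then $a_1t^*\le C(\log d+m_1)\le2C\log d$, so
$t^*\le4CT<N_1$.

For $j\ge2$, apply \eqref{eq:timing} and \eqref{eq:seed} at level $j-1$. They give
$s<\tau_{j-1}$ at which $j-1$ is awake and $x_s(j)\ge2/(dG_{j-1}(m_{j-1}+2))$. Since
$G_{j-1}\ge\sqrt d$ and $m_j\le M\log d$, we have $\log(1/x_s(j))+m_j\le G_{j-1}$ for large
$d$. By (C) for $j-1$, $\theta_ja_j(\tau_{j-1}-s)\le C_\kappa G_{j-1}$. So \eqref{eq:growth}
gives $t^*-\tau_{j-1}\le C(1+C_\kappa)/a_{j-1}<N_j$. In both cases $t^*=\tau_j$, and (A)
holds.

\emph{Proof of (B).} By \eqref{eq:mass} and the definition of $F$, for
$\tau_{j-1}\le t<\tau_j$,
\[
(v_{t+1})_+\le\big(1-\kappa a_jx_t(j)\big)(v_t)_+.
\]
Over this interval $I(j)$ grows by at least $m_j-1$. Hence
$v_{\tau_j}\le e^{-\kappa(m_j-1)}$, which is (B).

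\emph{Proof of (C).} Let $j$ be awake at $s<\tau_j$. We first show that
$s'-s\le1/(\theta_ja_j)$. For $s\le t\le\tau_{j-1}$, keep the paths from $t$ that visit $s$.
Using $\varphi_l(j)\ge-\theta_ja_j-a_{j+1}x_l(j+1)-\delta_l$, we get
\[
x_t(j)\ge\kappa\,x_s(j)\,e^{-1-\theta_ja_j(t-s)}.
\]
If $\tau_{j-1}-s>1/(\theta_ja_j)$, summing this bound would give
\[
I_{\tau_{j-1}}(j)\ge\frac{\kappa\,\theta_{j+1}}{8e^2\theta_j}\ge\frac\kappa{16e^2}>2\iota,
\]
which is false. Now \eqref{eq:growth} gives
\[
\theta_{j+1}a_j(\tau_j-s)\le1+C\theta_{j+1}\big(\log(8/\theta_{j+1})+m_j+1\big).
\]
As $\theta_{j+1}m_j\le1$, the right side is bounded by a constant $C_\kappa$ that does not
depend on $j$, $K$ or $M$. This completes the induction.

\medskip\noindent\emph{Step 6: the relapse.}
Let $t=\tau_{n-1}<dT$. Since $I_T(1)\le d^{-1/2}\log d<m_1$, we have $t\ge\tau_1>T$. By (B)
and \eqref{eq:mass}, $x_t(n-1)\ge0.488$. Also $x_t(\star)\ge0.495$, so all other actions
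together have probability at most $0.017$. For large $M$ and $d$ we have
$\theta_n\le0.008$. Then \eqref{eq:payoff} gives
\[
(Bx_t)(n)\ge0.48\,a_n-0.017\,\bar a\ge\bar a/10.
\]
Hence $\gap(z_t)\ge\bar a/(5\eta)$, as claimed.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower} (settling time)]
Take $\eta_0=1/M$.

(i) Let $\Gamma=\sqrt d$ and $T=\lfloor\Gamma^{k-1}\rfloor$. For large $d$,
$\log T\ge d/(3M^3)$. Lemma~\ref{lem:path}(d), with $n=\lceil T^{2/(p+1)}\rceil$, bounds the
probability in \eqref{eq:depth} by $CT^{-\gamma}\le\exp(-d^{2/3})$.
Proposition~\ref{prop:cascade} now gives $\cT(d,\epsilon_0)\ge T$.

(ii) We may assume $\vartheta\le\frac12$. Fix any $d\ge d_1$ with $k\ge1+4/\vartheta$. For
large $n$ with $q_n\le\exp(-n^\vartheta)$, take $T=n^2$ and $\Gamma=n^{\vartheta/2}$. Then
$\Gamma\ge\sqrt d$ and $d\le T\le\Gamma^{k-1}$. Lemma~\ref{lem:path}(d) bounds the
probability in \eqref{eq:depth} by
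\[
n^2e^{-n^\vartheta}+Ce^{-c_1n}\le\exp(-n^{2\vartheta/3}).
\]
So $\cT(d,\epsilon_0)\ge n^2$ for infinitely many $n$.
\end{proof}

\section{Proofs: the upper bound}\label{app:upper}

Step~1 below adapts the usual KL potential for OMWU~\cite{wei} to a reference with infinite
memory. Step~2 uses the probability floor that comes from mixing~\cite{bw}, and follows the
route from interval regret to good iterates in~\cite{separation}. Steps~3 and~4 pass from a
recent good iterate to the last one.

\begin{proof}[Proof of Theorem~\ref{thm:upper} (uniform rate)]
Notation introduced here is local to this proof. Constants $C$ are absolute, and constants
$C'$ may depend on $\eta$. We use the $\ell_1$ norm on pairs, and we sum $\KL$ over both
players. Define the skew-symmetric form
\[
[(x,y),(x',y')]=x^\top Ay'-x'^\top Ay.
\]
Then $\gap(z)=\max_u[u,z]$ over strategy pairs $u$. We have $|[v,v']|\le\|v\|\|v'\|$ in
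general, and $|[u,v]|\le\|v\|$ when $u$ is a strategy pair. Pinsker's inequality reads
$\KL(u\Vert z)\ge\|u-z\|^2/4$. Put
\[
\Delta_t=z_{t+1}-z_t,\qquad \tilde z_t=z_t+\Delta_{t-1},\qquad
\alpha_t=[z_{t+1},z_t]=[\Delta_t,z_t],
\]
and let $\nu_j=\mathbf 1_{j=1}+\beta\,\E[W^2\mathbf 1_{W\ge j}]$ for $j\ge1$. The $\nu_j$ are
nonincreasing and sum to at most $2$. We use the following summation by parts, for any
bounded history $(v_s)_{s\le t}$ and any $c_k\ge0$ with $\sum_kkc_k<\infty$:
\begin{equation}\label{eq:parts}
\sum_{k\ge0}c_kv_{t-k}=\Big(\sum_{k\ge0}c_k\Big)v_t+R_t-R_{t+1},\qquad
R_t=\sum_{j\ge1}\Big(\sum_{k\ge j}c_k\Big)v_{t-j}.
\end{equation}

\medskip\noindent\emph{Step 1: a potential.}
Let $\zeta_t$ be the sum of the two log-normalizers in \eqref{eq:garip}. For every strategy
pair $u$,
\begin{equation}\label{eq:kl}
\KL(u\Vert z_{t+\frac12})=\KL(u\Vert z_t)+\zeta_t-\eta[u,\tilde z_t].
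\end{equation}
Taking $u=z_t$ and $u=z_{t+1/2}$ gives
\begin{gather*}
\zeta_t=\KL(z_t\Vert z_{t+\frac12})-\eta\alpha_{t-1},\\
J_t:=\KL(z_t\Vert z_{t+\frac12})+\KL(z_{t+\frac12}\Vert z_t)
=\eta[z_{t+\frac12}-z_t,\tilde z_t].
\end{gather*}
Along the exponential tilt from $z_t$ to $z_{t+1/2}$, each player's payoff variance changes
by a factor of at most $e^{6\eta}\le2$. The two divergences are integrals of this variance
against $\eta^2(1-v)\,dv$ and $\eta^2v\,dv$ on $[0,1]$. Hence
$\KL(z_t\Vert z_{t+1/2})\le\frac23J_t$.

The anchor step can be written as
\begin{equation}\label{eq:inc}
(1-\beta)(z_{t+\frac12}-z_t)=\Delta_t+\beta\sum_{k\ge1}q_k\Delta_{t-k}.
\end{equation}
Therefore $(1-\beta)J_t=\eta(\alpha_t+\beta\sum_{k\ge1}q_k\alpha_{t-k}+e_t)$, where
\[
e_t=[\Delta_t,\Delta_{t-1}]+\beta\,\E\sum_{k=1}^W[\Delta_{t-k},\tilde z_t-z_{t-k}].
\]
Let $D_t=\beta\,\E[W\sum_{k=1}^W\|\Delta_{t-k}\|^2]$. Cauchy--Schwarz, \eqref{eq:inc} and
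Pinsker's inequality give
\[
|e_t|\le\|\Delta_t\|\|\Delta_{t-1}\|+2D_t,\qquad \|\Delta_t\|^2\le4J_t+2D_t.
\]
Put $b=\beta\,\E W$ and
\[
Y_t=\eta\alpha_{t-1}-\frac{\eta\beta}{1+b}\sum_{j\ge1}\Big(\sum_{k\ge j}q_k\Big)\alpha_{t-j},
\qquad\text{so that}\qquad |Y_t|\le\eta\sum_j\nu_j|\alpha_{t-j}|.
\]
Apply \eqref{eq:parts} to $\alpha_t$. For small $c_0$ we have $(1-\beta)/(1+b)\ge\frac56$, so
\begin{align*}
\zeta_t-(Y_{t+1}-Y_t)
&=\KL(z_t\Vert z_{t+\frac12})-\frac{1-\beta}{1+b}J_t+\frac{\eta e_t}{1+b}
\le-\frac{J_t}6+\eta|e_t|\\
&\le-\frac{\|\Delta_t\|^2}{24}+\eta\|\Delta_t\|^2+\eta\|\Delta_{t-1}\|^2+D_t\\
&\le-\frac{\|\Delta_t\|^2}{50}+Q_t-Q_{t+1}.
\end{align*}
The last line is \eqref{eq:parts} applied to $\|\Delta_t\|^2$, with coefficients of total at
most $3c_0$. Its remainder satisfies $0\le Q_t\le\sum_j\nu_j\|\Delta_{t-j}\|^2$.

Write $K_t=\KL(u\Vert z_t)$. Convexity gives
$K_{t+1}\le(1-\beta)\KL(u\Vert z_{t+1/2})+\beta\,\E K_{t-W}$. Combine this with
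\eqref{eq:kl}, \eqref{eq:parts} and the bound on $\zeta_t$. The potential
\[
\Phi_t=\frac{K_t+\beta\sum_{j\ge1}q_jK_{t-j}}{1-\beta}+\eta[u,z_{t-1}]-Y_t+Q_t
\]
then satisfies, for every $u$,
\begin{equation}\label{eq:energy}
\Phi_{t+1}\le\Phi_t-\eta[u,z_t]-\|\Delta_t\|^2/50.
\end{equation}

\medskip\noindent\emph{Step 2: a recent good iterate.}
Fix a large $t$, and let $L=\log(d/(\beta q_t))=t^{o(1)}$. Up to time $t$, the weight of the
reference on $z_0$ keeps every probability at least $e^{-L}$. So $|\Phi_s|\le CL$ for all
$s\le t$ and all $u$. Two consequences of \eqref{eq:energy} follow. Taking $u$ to be an
equilibrium gives $\sum_{s<t}\|\Delta_s\|^2\le CL$. Taking arbitrary $u$ shows that the
average of any $m$ consecutive iterates before $t$ has exploitability at most $CL/(\eta m)$.

Let $\epsilon\in(0,1)$ and $m=\lceil2CL/(\eta\epsilon)\rceil$. Suppose $s+m\le t$ and
$\gap(z_s)>\epsilon$. Then $z_s$ is at distance at least $\epsilon/2$ from the average over
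$[s,s+m)$, so $\sum_{l=s}^{s+m-1}\|\Delta_l\|^2\ge\epsilon^2/(4m)$. At most
$C'L^3\epsilon^{-4}$ times $s$ have this property.

Next, $\omega_s=\sum_j\nu_j\|\Delta_{s-j}\|$ satisfies $\sum_{s\le t}\omega_s^2\le CL$. So
$\omega_s>\epsilon$ for at most $CL\epsilon^{-2}$ times. Hence, for a suitable
$N=C'L^3\epsilon^{-4}$ and provided that $N\le t$,
\begin{equation}\label{eq:good}
\text{some $s\in[t-N,t]$ has $\gap(z_s)\le\epsilon$ and $\omega_s\le\epsilon$.}
\end{equation}

\medskip\noindent\emph{Step 3: a much better point nearby.}
The polytope $\{(z,h):\gap(z)\le h\le2\}$ has at most $n_d$ vertices, where $n_d$ depends
only on $d$. For $\delta=t^{-9^{-i}}$ with $1\le i\le n_d+1$, the intervals
$(\delta^9,\delta)$ are disjoint. Choose one that contains the height $h$ of no vertex.

Apply \eqref{eq:good} with $\epsilon=\delta^2$. This is allowed because
$N\le C'L^3t^{8/9}\le t$ for large $t$. Write $(z_s,\gap(z_s))$ as a convex combination of
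vertices. Those of height at least $\delta$ carry total weight at most $\delta$. Removing
them and renormalizing gives a strategy pair $u$ with
\[
\gap(u)\le\delta^9,\qquad\|u-z_s\|\le4\delta.
\]

\medskip\noindent\emph{Step 4: play stays near that point.}
The probability floor gives $K_l\le(L+1)\|u-z_l\|$ for $l\le t$. Together with
$\omega_s\le\delta^2$ and $|\alpha_l|\le\|\Delta_l\|$, this yields $\Phi_s\le CL\delta$. Since
$-[u,z]\le\gap(u)$, \eqref{eq:energy} gives
\[
\Phi_l\le CL\delta+N\delta^9\le C'L^3\delta\qquad(s\le l\le t).
\]

It remains to compare $\Phi_l$ with $K_l$. For each action $i$ of either player, let
$\sigma_i\in[0,2]$ be its shortfall from a best response to $u$. Then
$\langle z,\sigma\rangle=\gap(u)+[u,z]$ and $\langle u,\sigma\rangle=\gap(u)$. Use
$z_i\le2u_i+2(\sqrt{z_i}-\sqrt{u_i})^2$ and
$\sum_i(\sqrt{z_i}-\sqrt{u_i})^2\le\KL(u\Vert z)$ to obtain
\[
|[u,z]|\le\gap(u)+4\,\KL(u\Vert z).
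\]
Let $K^*=\max_{s\le l\le t}K_l$. The identity
\[
\alpha_l=[z_{l+1}-u,z_l-u]+[z_{l+1},u]+[u,z_l]
\]
now gives $|\alpha_l|\le C(K^*+\delta)$ for $s\le l<t$. Because $\nu_j$ is nonincreasing, the
terms of $Y_l$ from before time $s$ total at most $\eta\omega_s$ in absolute value. Also
$|[u,z_{s-1}]|\le\|u-z_{s-1}\|\le5\delta$. Hence
\[
K_l\le\Phi_l+C\eta(K^*+\delta)\qquad(s\le l\le t).
\]
For small $c_0$ we conclude that $K^*\le C'L^3\delta$. Finally,
\[
\gap(z_t)\le\gap(u)+\|z_t-u\|\le\delta^9+2\sqrt{K^*}\le C'L^{3/2}\sqrt\delta.
\]
Since $\delta\le t^{-9^{-n_d-1}}$ and $L=t^{o(1)}$, the theorem holds with
$c_d=9^{-n_d-2}$.
\end{proof}

\end{document}
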